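# Sharp Hölder continuity of solution mappings for vector equilibrium problems at almost every tilt

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector equilibrium problems with $m$ criteria, ordered by $\mathbb R^m_+$, on a compact convex subset of $\mathbb R^n$. Each criterion is continuous, zero on the diagonal, convex and uniformly Lipschitz in the second variable, and diagonally concave. The last condition covers both monotonicity and concavity in the first variable, and no strictness is assumed. We prove that, after almost any linear tilt of the $m$ criteria, the properly efficient, efficient and weakly efficient solution sets have the same closure and are Hölder continuous at the tilted problem, of every order $\gamma<1/(m+1)$. The feasible set may also be perturbed, and the perturbed criteria need only remain continuous, zero on the diagonal and convex in the second variable. The tilts at which the order $\gamma$ fails have Hausdorff dimension at most $mn-1+m\gamma/(1-\gamma)$. For $n=m\ge2$, both the threshold and the dimension bound are sharp.

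*Keywords:* Vector equilibrium problem, solution mapping, lower semicontinuity, Hölder continuity, tilt perturbation.

*2020 MSC:* 49J40, 90C29, 90C31, 47H05.

## 1. Introduction

A basic question about a vector equilibrium problem is whether its solutions survive small errors in the data, and how far they move. Upper semicontinuity of the weakly efficient solution mapping follows from compactness and continuity. Lower semicontinuity, and the continuity of the efficient solution mapping, can fail even for linear problems.

The usual remedy is a strictness assumption. Gong and Yao [11] used strict monotonicity. Lu, Han and Huang [14] replaced it by strict concavity in the first variable, and derived semicontinuity from the density of the solutions with positive weights. Hölder estimates are available under stronger assumptions of monotonicity type (see, for example, [2, 17]). Such assumptions exclude linear problems and skew variational inequalities. It is therefore natural to ask how much stability remains without them.

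Generic results give partial answers. Rocca [18] studied generic well-posedness in vector optimization, and Drusvyatskiy, Ioffe and Lewis [5] studied generic tilts of semialgebraic scalar problems. For one criterion, the question is closely related to the almost everywhere single-valuedness and differentiability of monotone operators [1, 15]. For several criteria those facts are insufficient, because a single tilt must work for a continuum of weights, some of which have nonunique solutions.

The closest earlier results come from convex geometry. Ewald, Larman and Rogers [6] proved that the directions of segments on the boundary of a convex body in $\mathbb R^d$ have $\sigma$-finite $(d-2)$-dimensional measure. Zalgaller [21] treated higher-dimensional directions, and Fu, Pokorný and Rataj [10] obtained a refinement. These results bear on convex optimization, but an equilibrium problem need not come from a convex function.

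We show that strictness can be dropped at almost every tilt, and we find the critical Hölder exponent $1/(m+1)$, which does not involve the number of variables. We work with single-valued bifunctions, finite-dimensional compact convex feasible sets and the cone $\mathbb R^m_+$, and the criteria are tilted independently. Thus our results do not contain those of [14], which allow set-valued data in normed spaces. The proof extends the cap covering method of [6] to families of monotone operators. It also uses Krauss's idea of representing such operators by skew saddle functions [13], Minty's parametrization [16], and Yomdin's semialgebraic approach to near-critical values [20].

Section 2 contains definitions and auxiliary lemmas. In Section 3 we define the critical tilts and estimate their volume. In Section 4 we prove stability at the other tilts and deduce the main result, Theorem 4.3. Section 5 proves sharpness when $n=m\ge2$.

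## 2. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $\operatorname{vol}$ for Lebesgue outer measure, $A^\circ$ for the polar of $A$, $\pi_K$ for the metric projection onto $K$, and $d_H$ for the Hausdorff distance. Put
$$B^*=\Big\{f\in\mathbb R^m_+:\sum_i f_i=1\Big\},\qquad B^\#=B^*\cap\operatorname{int}\mathbb R^m_+ .$$
For vectors, matrices or mappings $X_1,\dots,X_m$ and $f\in\mathbb R^m$, we write $X_f=\sum_i f_iX_i$.

A *problem* consists of a nonempty compact convex set $K\subseteq\mathbb R^n$ and a continuous mapping $F:K\times K\to\mathbb R^m$ such that $F(x,x)=0$ and every $F_i(x,\cdot)$ is convex. Its weakly efficient, efficient and properly efficient solution sets are
$$\begin{aligned}
W(F)&=\{x\in K:F(x,y)\notin-\operatorname{int}\mathbb R^m_+,\ \forall y\in K\},\\
E(F)&=\{x\in K:F(x,y)\notin-\mathbb R^m_+\setminus\{0\},\ \forall y\in K\},\\
P(F)&=\{x\in K:F_f(x,\cdot)\ge0\text{ for some }f\in B^\#\}.
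\end{aligned}$$
Clearly $P(F)\subseteq E(F)\subseteq W(F)$. By separation, $x\in W(F)$ if and only if $F_f(x,\cdot)\ge0$ for some $f\in B^*$ (see [14, Lemma 3.2]). For $a=(a_1,\dots,a_m)\in\mathbb R^{mn}$, the *tilted problem* $F^a$ is given by
$$F^a_i(x,y)=F_i(x,y)-\langle a_i,y-x\rangle .$$

**Definition 2.1.** For problems $(F,K)$ and $(G,K')$, put $h=d_H(K,K')$ and
$$\varrho(F,G)=h+\sup\{|F(x,y)-G(x',y')|:\ x,y\in K,\ x',y'\in K',\ |x-x'|\le h,\ |y-y'|\le h\}.$$
The *stability modulus* $\omega_F(\varepsilon)$ is the supremum, over all problems $G$ with $\varrho(F,G)\le\varepsilon$, of the Hausdorff distances between any two of the six sets
$$P(F),\ E(F),\ W(F),\ P(G),\ E(G),\ W(G).$$

These sets are nonempty by Lemma 2.4(i). If $K=K'$, then $\varrho$ is the uniform distance. If $\omega_F(\varepsilon)\to0$ as $\varepsilon\to0$, then $P(F)$ is dense in $W(F)$, and all three solution mappings are lower semicontinuous (l.s.c.) and Hausdorff upper semicontinuous (H-u.s.c.) at $F$.

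**Definition 2.2.** A problem $(F,K)$ is *admissible* if there is $L$ such that, for every $i$,

(i) $F_i(x,\cdot)$ is $L$-Lipschitz on $K$ for every $x\in K$;

(ii) $\sum_k\lambda_kF_i(x_k,\bar x)\le0$ for every convex combination $\bar x=\sum_k\lambda_kx_k$ of points of $K$.

*Remark 2.3.* Condition (ii) is the diagonal concavity of Zhou and Chen [22]. It holds if $F_i(\cdot,y)$ is concave. It also holds if $F_i$ is monotone, that is, $F_i(x,y)+F_i(y,x)\le0$, because then
$$\sum_k\lambda_kF_i(x_k,\bar x)\le-\sum_k\lambda_kF_i(\bar x,x_k)\le0.$$
In particular, all continuous monotone vector variational inequalities and all Lipschitz convex vector optimization problems on $K$ are admissible.

**Lemma 2.4** ([7, 8]). *Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $\psi:K\times K\to\mathbb R$ be convex and continuous in the second variable.*

(i) *If $\psi$ is continuous and zero on the diagonal, then $\psi(x,\cdot)\ge0$ for some $x\in K$.*

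(ii) *If $\psi$ is concave in the first variable, then $\sup_x\min_y\psi=\min_y\sup_x\psi$.*

A *skew saddle function* is a function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ that is convex in $y$ and satisfies $H(x,y)=-H(y,x)$. It is then concave in $x$. The next lemma is in the spirit of [12, 13].

**Lemma 2.5.** *Let $(F,K)$ be admissible and $R>0$. There are skew saddle functions $H_i$, which are $(L+R)$-Lipschitz in each variable, and mappings $T_i:\mathbb R^n\to(L+R)\mathbb B$, such that*
$$\langle T_i(x),y-x\rangle\le H_i(x,y)\le\langle T_i(y),y-x\rangle,\qquad\forall x,y\in\mathbb R^n. \tag{2.1}$$
*Moreover, for $|a|\le R$, $f\in\mathbb R^m_+$, $x\in K$ and $z\in\mathbb R^n$,*
$$\langle T_f(z)-a_f,z-x\rangle\ge F^a_f(x,\pi_Kz). \tag{2.2}$$

*Proof.* Fix $i$. For $x,y\in K$, let $\Xi_0(x,y)$ be the supremum of $\sum_k\lambda_kF_i(x_k,y)$ over all convex combinations $x=\sum_k\lambda_kx_k$ in $K$. Then $\Xi_0\ge F_i$, and $\Xi_0$ is concave in $x$, convex and $L$-Lipschitz in $y$, and zero on the diagonal. For $x,y\in\mathbb R^n$, put
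$$\Xi(x,y)=\sup_{x'\in K}\min_{y'\in K}\big[\Xi_0(x',y')+(L+R)(|y-y'|-|x-x'|)\big].$$
This function is concave in $x$, convex in $y$, and $(L+R)$-Lipschitz in each variable. Taking $y'=x'$ gives $\Xi(x,x)\le0$. Exchanging the two operations by Lemma 2.4(ii) and taking $x'=y'$ gives $\Xi(x,x)\ge0$.

Let $T_i(y)$ be a subgradient of $\Xi(y,\cdot)$ at $y$. For $y_s=y+s(x-y)$ with $0<s<1$, concavity gives
$$0=\Xi(y_s,y_s)\ge(1-s)s\langle T_i(y),x-y\rangle+s\,\Xi(x,y_s).$$
Dividing by $s$ and letting $s\to0$, we get $\Xi(x,y)\le\langle T_i(y),y-x\rangle$. Hence both $\Xi(x,y)$ and $-\Xi(y,x)$ lie between the outer terms of (2.1). We define $H_i(x,y)$ as their average.

For $y'\in K$, both $|y'-\pi_Kz|$ and $|z-\pi_Kz|$ are at most $|z-y'|$. Taking $x'=x\in K$ therefore gives
$$\langle T_i(z),z-x\rangle\ge\Xi(x,z)\ge F_i(x,\pi_Kz)+R|z-\pi_Kz|,$$
which implies (2.2). □

For a skew saddle function $H$, put
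$$\Delta_x(h)=H(x,x+h)+H(x,x-h).$$
This is an even, nonnegative, convex function of $h$ that vanishes at $0$.

**Lemma 2.6.** *Let $H$ be a skew saddle function, $d=y-x$, $s>0$ and $\theta=s/(1+s)$. Then*
$$\Delta_y(\theta h)\le\Delta_x(h)+2(1-\theta)\big[H(x,x-sd)+H(y,y+sd)\big]. \tag{2.3}$$
*The bracket is symmetric in $x$ and $y$. For $s=1$, it is at most $2\Delta_x(2d)$.*

*Proof.* The function $g(z)=H(z,x+h)+H(z,x-h)$ is concave, and $g(z)\ge2H(z,x)$. Since $y\pm\theta h=\theta(x\pm h)+(1-\theta)(y+sd)$ and $x=\theta y+(1-\theta)(x-sd)$, we have
$$\Delta_y(\theta h)\le\theta g(y)+2(1-\theta)H(y,y+sd),\qquad \Delta_x(h)=g(x)\ge\theta g(y)-2(1-\theta)H(x,x-sd).$$
This proves (2.3). Next,
$$H(x+d,x+2d)\le2H(x,x+2d)-H(x-d,x+2d)\le2H(x,x+2d)+3H(x,x-d).$$
For $s=1$, the bracket is thus at most $2H(x,x+2d)+4H(x,x-d)\le2\Delta_x(2d)$. □

**Lemma 2.7.** *Let $H$ be a skew saddle function, and let $A$ be an origin-symmetric convex body on which $\Delta_x\le\varepsilon$. There are a vector $p$ and a skew-symmetric matrix $S$ such that, for $\xi\in A/2$, every subgradient of $H(x+\xi,\cdot)$ at $x+\xi$ lies in $p+S\xi+C\varepsilon A^\circ$. The constant $C$ depends only on $n$.*

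*Proof.* We may take $x=0$. Let $p$ be a subgradient of $H(0,\cdot)$ at $0$. Subtracting $\langle p,\zeta-\xi\rangle$ from $H(\xi,\zeta)$, we may assume that $p=0$. Then $0\le H(0,\cdot)\le\varepsilon$ on $A$.

For $\xi,h\in A$, the function $g$ of the preceding proof satisfies $g(\xi)\le2g(0)-g(-\xi)\le4\varepsilon$. Let $q_\xi$ be a subgradient of $H(\xi,\cdot)$ at $0$. The two nonnegative numbers $H(\xi,\pm h)-H(\xi,0)\mp\langle q_\xi,h\rangle$ have sum at most $6\varepsilon$. Hence $|H(\xi,h)-\langle q_\xi,h\rangle|\le6\varepsilon$.

Choose a basis $e_1,\dots,e_n\in A$ with maximal absolute determinant. In this basis, the coordinates of points of $A$ have modulus at most $1$. Using the last estimate twice, together with skewness, we obtain for $\xi,\zeta\in A$
$$H(\xi,\zeta)=\sum_l\zeta_lH(\xi,e_l)+O(\varepsilon)=\sum_{k,l}\xi_k\zeta_lH(e_k,e_l)+O(\varepsilon)=\langle S\xi,\zeta\rangle+O(\varepsilon),$$
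where $S$ is skew-symmetric. If $\xi,h\in A/2$ and $q$ is a subgradient as in the statement, then $\langle q,h\rangle\le H(\xi,\xi+h)\le\langle S\xi,h\rangle+O(\varepsilon)$. □

For $r>0$, let $N(X)$ be the least number of balls of radius $r$ that cover a bounded set $X$. We write $\lesssim$ and $\approx$ for inequality and equality up to constant factors. With constants depending only on the dimensions and on a bound for the norm of the linear map $\ell$, we have
$$N(\ell X)\lesssim N(X),\qquad N(X+X')\lesssim N(X\times X')\approx N(X)N(X').$$

**Lemma 2.8.** *Let $X$ be bounded, convex and origin-symmetric. The following hold with constants of the same kind.*

(i) $N(X)\approx N(\ell X)\,N(X\cap\ell^{-1}(r\mathbb B))$.

(ii) *If $X\subseteq\mathbb R^k\times\mathbb R^k$ and $|\langle\xi,p\rangle|\lesssim r^2$ on $X$, then $N(X)\lesssim N(\{\xi+p:(\xi,p)\in X\})$.*

*Proof.* Put $X_0=X\cap\ell^{-1}(r\mathbb B)$. The part of $X$ mapped into one ball of radius $r$ lies in a translate of $2X_0$. This gives one inequality in (i). For the other, take a maximal family of points of $X$ with $(3+\|\ell\|)r$-separated images, and a maximal $r$-separated family in $X_0$. Their sums are $r$-separated points of $2X$.

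For (ii), take $\ell(\xi,p)=\xi+p$. On $X_0$ we have $|\xi|^2+|p|^2=|\xi+p|^2-2\langle\xi,p\rangle\lesssim r^2$. □

**Lemma 2.9.** *Let $(Z_t)$ be a semialgebraic family of subsets of a fixed cube in $\mathbb R^k\times\mathbb R^l$. There is a constant $C$ such that each $Z_t$ contains a $C^1$ graph of $k$-dimensional volume at most $C$, whose domain is open in $\mathbb R^k$ and has full measure in the projection of $Z_t$.*

*Proof.* Semialgebraic choice gives a semialgebraic family of sections, each of which is $C^1$ on an open subset of full measure of its domain [4, Chapters 6 and 7]. The volume of the graph is at most the sum, over the coordinate $k$-planes, of the integrals of the absolute Jacobians of the corresponding coordinate maps. By the area formula, each integral equals the integral over a fixed cube of the number of regular preimages. Regular preimages are isolated points of a fibre, so their number is bounded uniformly in the family [4, Chapter 3]. □

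## 3. Critical tilts

This section covers the feasible set by convex cells on which all the criteria are nearly affine and skew. We then estimate the volume of the tilts that are nearly critical on some cell.

Fix an admissible problem $(F,K)$, a number $R>0$, and $H_i,T_i$ as in Lemma 2.5. From now on, constants may depend on $n,m,L,R$ and $K$, but not on the following parameters:
$$0<\varepsilon\le\delta^2\le1,\qquad\kappa=\varepsilon/\delta^2,\qquad r=\sqrt\varepsilon,\qquad\mu\in[\varepsilon/2,1]^m\ \text{ with }\mu_m=1 .$$
Put
$$\Pi=\{f\in\mathbb R^m:f_m=1,\ \mu_i/2\le f_i\le3\mu_i\text{ for }i<m\},$$
$$M=\prod_{i<m}[-\mu_i,\mu_i],\qquad M'=\prod_{i<m}[-\varepsilon/\mu_i,\varepsilon/\mu_i].$$

We add $\frac\kappa2(|y|^2-|x|^2)$ to $H_m$ and keep the notation $H_m$. Then (2.1) holds with $\hat T_i$ in place of $T_i$, where $\hat T_m(x)=T_m(x)+\kappa x$ and $\hat T_i=T_i$ for $i<m$.

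Let $\Delta^f_x$ be the second difference of $H_f$, and let $\|\cdot\|_x$ be the norm with unit ball
$$A_x=\{h:\Delta^\mu_x(h)\le\varepsilon\}.$$
For $f\in\Pi$, we have $\Delta_x^\mu/2\le\Delta_x^f\le3\Delta_x^\mu$. Since $\kappa|h|^2\le\Delta^\mu_x(h)\le C|h|+\kappa|h|^2$, we also have
$$A_x\subseteq\delta\mathbb B,\qquad\kappa\delta\,\mathbb B\subseteq\varepsilon A_x^\circ\subseteq C\mathbb B. \tag{3.1}$$
If $y\in x+A_x/2$, then Lemma 2.6 gives $\Delta^\mu_y(h/2)\le\Delta^\mu_x(h)+2\varepsilon$, and the same inequality with $x$ and $y$ exchanged. Therefore
$$y\in x+A_x/2\quad\Longrightarrow\quad A_x/6\subseteq A_y\subseteq6A_x. \tag{3.2}$$

Put $c_0=1/(12(n+1))$. For $f\in\Pi$, we call a pair $(x,p)$ *$f$-deep* if
$$H_f(x,y)\ge\langle p,y-x\rangle+c_0\varepsilon\|y-x\|_x-2\varepsilon,\qquad\forall y\in\mathbb R^n. \tag{3.3}$$

**Lemma 3.1.** *Let $f\in\Pi$.*

(i) *If $(x,p)$ is $f$-deep, then $p\in\hat T_f(x)+5\varepsilon A_x^\circ$.*

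(ii) *There is a continuous surjection $p(\cdot):\mathbb R^n\to\mathbb R^n$ such that every pair $(x,p(x))$ is $f$-deep.*

*Proof.* Put $\psi(h)=H_f(x,x+h)-\langle\hat T_f(x),h\rangle$. Then $\psi\ge0$ and $\psi(h)+\psi(-h)=\Delta^f_x(h)$. Hence $\psi\le3\varepsilon$ on $A_x$, which gives (i).

Let $D$ be the $\varepsilon$-subdifferential of $H_f(x,\cdot)$ at $x$. By [19, Section 23], the support function of $D-\hat T_f(x)$ is
$$\inf_{t>0}\frac{\psi(th)+\varepsilon}{t}\ge\min\{\varepsilon,\psi(h)\}.$$
If $\|h\|_x=1$, the sum of its values at $h$ and $-h$ is at least $\varepsilon/2$. Thus $D-D\supseteq(\varepsilon/2)A_x^\circ$. The centroid $p$ of $D$ satisfies the classical inclusion $p-D\subseteq n(D-p)$, so $D\supseteq p+6c_0\varepsilon A_x^\circ$. This means that
$$H_f(x,y)\ge\langle p,y-x\rangle+6c_0\varepsilon\|y-x\|_x-\varepsilon,\qquad\forall y.$$
As $x'\to x$, we have $H_f(x',y)\to H_f(x,y)$ uniformly in $y$. By (3.2), $(x',p)$ is therefore $f$-deep for all $x'$ near $x$.

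Condition (3.3) is convex in $p$, so a partition of unity gives a continuous selection $p(\cdot)$. By (i) and (3.1), $p(x)-\kappa x$ is bounded. For every $b$, the bounded continuous map $x\mapsto x-(p(x)-b)/\kappa$ has a fixed point by Brouwer's theorem. Hence $p(\cdot)$ is surjective. □

Choose a maximal family of points $x_j\in K+\mathbb B$ such that the sets $x_j+A_j/300$ are disjoint, where $A_j=A_{x_j}$. The family is finite by (3.1). For $x\in K+\mathbb B$, the set $x+A_x/300$ meets some $x_j+A_j/300$, and then $A_x\subseteq36A_j$ by (3.2). Consequently,
$$K+\mathbb B\subseteq\bigcup_j(x_j+A_j/8). \tag{3.4}$$
Lemma 2.7, applied to $\mu_iH_i$, gives vectors $p_i$ and skew-symmetric matrices $S_i$ such that
$$\hat T_i(x_j+\xi)\in p_i+S_i\xi+C(\varepsilon/\mu_i)A_j^\circ,\qquad\forall\xi\in A_j/2. \tag{3.5}$$
We suppress their dependence on $j$. Put
$$V_j(f)=\operatorname{vol}\big((I+S_f)A_j+\varepsilon A_j^\circ\big).$$

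**Lemma 3.2.** *We have $\sum_j\sup_{f\in\Pi}V_j(f)\lesssim1$.*

*Proof.* Fix $f\in\Pi$, take $p(\cdot)$ from Lemma 3.1, and put
$$Z_j=\{x+p(x):x\in x_j+A_j/2\}+\tfrac{c_0}{12}\varepsilon A_j^\circ.$$
These compact sets lie in a fixed ball. By Lemma 3.1(i), (3.2) and (3.5),
$$p(x_j+\xi)\in p_f+S_f\xi+C\varepsilon A_j^\circ,\qquad\forall\xi\in A_j/2.$$
Hence boundedly many translates of $Z_j$ cover $\frac12[(I+S_f)A_j+\varepsilon A_j^\circ]$, and $V_j(f)\lesssim\operatorname{vol}Z_j$.

We claim that the sets $Z_j$ have bounded overlap. A point of $Z_j\cap Z_k$ can be written as $x+p=y+p'$, where $x\in x_j+A_j/2$, $y\in x_k+A_k/2$, and both pairs $(x,p)$ and $(y,p')$ satisfy (3.3) with $c_0/2$ in place of $c_0$. Put $d=y-x=p-p'$. Adding the inequalities for $H_f(x,y)$ and $H_f(y,x)$ gives
$$\|d\|_x+\|d\|_y\le8/c_0.$$
For $s=c_0/8$, it follows that
$$H_f(x,x-sd)=\Delta^f_x(sd)-H_f(x,x+sd)\le5\varepsilon-s\langle p,d\rangle .$$
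Likewise, $H_f(y,y+sd)\le5\varepsilon+s\langle p',d\rangle$. The bracket in (2.3) is thus at most $10\varepsilon$, so $A_x\subseteq CA_y$ and $A_y\subseteq CA_x$.

Keep the point, $j$ and $x$ fixed, and let $k$ vary. The disjoint sets $x_k+A_k/300$ all lie in $x+CA_x$, and each has volume $\gtrsim\operatorname{vol}A_x$. This proves the claim. Hence $\sum_jV_j(f)\lesssim1$ for every $f\in\Pi$.

By John's theorem, $Q\mathbb B\subseteq A_j\subseteq\sqrt n\,Q\mathbb B$ for a positive definite matrix $Q$. Thus
$$V_j(f)^2\approx\det\big((I+S_f)Q^2(I+S_f)^T+\varepsilon^2Q^{-2}\big).$$
The right side is a nonnegative polynomial in $f$ of degree at most $2n$. The supremum of the square root of such a polynomial on a box is bounded by a constant times the mean of that square root. This follows by rescaling the box and using compactness in the space of polynomials. Averaging $\sum_jV_j(f)\lesssim1$ over $\Pi$ finishes the proof. □

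For a cell $j$ and a tilt $a$, put
$$c_i(\xi)=p_i+S_i\xi-a_i,\qquad\Phi(\xi,f)=\sum_{i=1}^mf_ic_i(\xi)-\kappa x_j.$$

**Definition 3.3.** Let $\Lambda\ge1$. A tilt $a$ with $|a|\le R+1$ is *$\Lambda$-critical for $j$* if there are $\xi\in A_j/2$, $f\in\Pi$ and $v\in A_j$ such that
$$|v|=\delta/\Lambda,\qquad\Phi(\xi,f)\in\Lambda\varepsilon A_j^\circ,\qquad S_fv\in\varepsilon A_j^\circ,\qquad\big(\langle c_i(\xi),v\rangle\big)_{i<m}\in\Lambda M'.$$

**Lemma 3.4.** *The tilts that are $\Lambda$-critical for at least one $j$ form a set of volume at most $C_\Lambda\,\varepsilon\delta^{-m-1}$.*

*Proof.* Constants in this proof may depend on $\Lambda$. By Lemma 3.2, it suffices to prove the bound $C\varepsilon\delta^{-m-1}\sup_\Pi V_j$ for a single $j$. Let $A=Q\mathbb B$ be the ellipsoid used above.

*Step 1. Linearization.* Let $Z$ be the set of tuples $(a,\xi,v,f,w,w',\eta)$ with $|a|\le R+1$, $\xi,v\in\sqrt nA$, $f\in\Pi$, $w,w'\in\Lambda\varepsilon A^\circ$ and $\eta\in\Lambda M'$ that satisfy
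$$|v|=\delta/\Lambda,\qquad\Phi(\xi,f)=w,\qquad S_fv=w',\qquad\langle c_i(\xi),v\rangle=\eta_i\quad(i<m).$$
Its projection to the variable $a$ contains the critical tilts. In the coordinates
$$\big(a,\ Q^{-1}\xi,\ Q^{-1}v,\ (f_i/\mu_i)_{i<m},\ Qw/\varepsilon,\ Qw'/\varepsilon,\ (\mu_i\eta_i/\varepsilon)_{i<m}\big),$$
the set $Z$ belongs to a fixed semialgebraic family of subsets of a fixed cube.

Take the graph given by Lemma 2.9 and a point on it. Let $\Omega\subseteq\mathbb R^{mn}$ be the projection of the unit ball of the tangent space at that point. The Jacobian of the projection there is $\operatorname{vol}\Omega/\operatorname{vol}\mathbb B$. It therefore suffices to show that
$$\operatorname{vol}\Omega\lesssim\varepsilon\delta^{-m-1}V_j(f). \tag{3.6}$$

In the original variables, write a vector of this unit ball as $(\dot a,\dot\xi,\nu,\varphi,\dot w,\dot w',\dot\eta)$. Then $|\dot a|\le1$, $\dot\xi,\nu\in A$, $\nu\perp v$, $\varphi\in M$, $\dot w,\dot w'\in\varepsilon A^\circ$ and $\dot\eta\in M'$. With $c_i=c_i(\xi)$ and $\dot a_f=\sum_if_i\dot a_i$, differentiation gives
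$$\begin{gathered}
\dot a_f=S_f\dot\xi+\sum_{i<m}\varphi_ic_i-\dot w,\qquad S_f\nu+\sum_{i<m}\varphi_iS_iv=\dot w',\\
\langle\dot a_i,v\rangle=-\langle S_iv,\dot\xi\rangle+\langle c_i,\nu\rangle-\dot\eta_i\quad(i<m).
\end{gathered}\tag{3.7}$$
Put
$$Y=\big\{\big(\dot a_f,(\langle\dot a_i,v\rangle)_{i<m}\big):\dot a\in\Omega\big\}\subseteq\mathbb R^{n+m-1}.$$
Since $f_m=1$ and $\Omega\subseteq\mathbb B$, Fubini's theorem gives $\operatorname{vol}\Omega\lesssim\delta^{1-m}\operatorname{vol}Y$. Moreover,
$$\langle\dot a_f,v\rangle=-\langle\dot\xi,w'\rangle+\langle\varphi,\eta\rangle-\langle\dot w,v\rangle=O(\varepsilon).$$
Thus $Y$ lies in a slab of width $O(\varepsilon/\delta)$. Covering $Y$ by balls of radius $r=\sqrt\varepsilon$, we obtain
$$\operatorname{vol}\Omega\lesssim\varepsilon\delta^{-m}r^{n+m-2}N(Y). \tag{3.8}$$

*Step 2. Splitting $Y$.* For $i<m$, (3.5) and the boundedness of $T_i$ show that $c_i$ and $-S_iv$ lie in $C\mathbb B+C(\varepsilon/\mu_i)A^\circ$. Choose such decompositions. Let $U$ and $J$ be the $n\times(m-1)$ matrices whose columns are the bounded parts of $c_i$ and $-S_iv$, respectively. Put
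$$\Gamma=\{(\zeta,S_f\zeta+q):\zeta\in A,\ q\in\varepsilon A^\circ\}.$$
Then $|\langle\zeta,p\rangle|\le\varepsilon$ for $(\zeta,p)\in\Gamma$. Since $S_fv=w'$ and $\langle S_iv,v\rangle=0$, we also have
$$(v,0)\in C\Gamma,\qquad J^Tv\in CM'. \tag{3.9}$$
The second equation of (3.7) gives $(\nu,J\varphi)\in C'\Gamma$ for a constant $C'$. Define
$$\ell_1(\zeta,p,\sigma)=(p,J^T\zeta+\sigma),\qquad Y_1=\ell_1(\Gamma\times M'),$$
$$Y_2=\{(\nu,\varphi):\nu\perp v,\ \varphi\in M,\ (\nu,J\varphi)\in C'\Gamma\}.$$
The other equations of (3.7) give $Y\subseteq CY_1+\{(U\varphi,U^T\nu):(\nu,\varphi)\in Y_2\}$. Hence
$$N(Y)\lesssim N(Y_1)N(Y_2). \tag{3.10}$$

*Step 3. Counting.* Put $X_1=(\Gamma\times M')\cap\ell_1^{-1}(r\mathbb B)$. By Lemma 2.8(i),
$$N(Y_1)N(X_1)\lesssim N(\Gamma)N(M'). \tag{3.11}$$
Next, put $\ell_2(\nu,\varphi,\sigma)=(\varphi,J^T\nu+\sigma)$ and $X_2=(Y_2\times M')\cap\ell_2^{-1}(r\mathbb B)$. The set $\ell_2(Y_2\times M')$ lies in a fixed ball, and on it
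$$\langle\varphi,J^T\nu+\sigma\rangle=\langle J\varphi,\nu\rangle+\langle\varphi,\sigma\rangle=O(\varepsilon).$$
By Lemma 2.8(ii), its covering number is $O(r^{1-m})$. Lemma 2.8(i) now gives
$$N(Y_2)N(M')\lesssim r^{1-m}N(X_2). \tag{3.12}$$

If $(\nu,\varphi,\sigma)\in X_2$ and $|t|\le1$, then (3.9) shows that
$$(\nu+tv,\ J\varphi,\ \sigma-tJ^Tv)\in CX_1.$$
Since $\nu\perp v$, a linear map of bounded norm recovers $(\nu,\sigma,tv)$ from this point. Also $|\varphi|\le r$ on $X_2$. Therefore $(\delta/r)N(X_2)\lesssim N(X_1)$. Together with (3.10)–(3.12), this yields
$$N(Y)\lesssim\delta^{-1}r^{2-m}N(\Gamma). \tag{3.13}$$

Finally, the support function of $(I+S_f)A+\varepsilon A^\circ$ at a unit vector $e$ is
$$|Q(I-S_f)e|+\varepsilon|Q^{-1}e|\ge2\sqrt{\varepsilon\langle(I-S_f)e,e\rangle}=2r.$$
This convex set thus contains $r\mathbb B$, and its covering number is $\lesssim r^{-n}V_j(f)$. By Lemma 2.8(ii), $N(\Gamma)\lesssim r^{-n}V_j(f)$. Substitution into (3.13) and (3.8) proves (3.6). □

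## 4. Hölder continuity

We now show that noncritical tilts are stable. Fixed weights cannot be used for this purpose, because a scalarized problem may have a whole face of solutions. Instead, we let the weights depend on the unknown point. The first lemma keeps the notation of Section 3.

**Lemma 4.1.** *For every $C_0\ge1$ there are constants $C$ and $\Lambda$ with the following property. Assume that*

(i) *$\delta\le1/C$, $|a|\le R$, and $a$ is not $\Lambda$-critical for any $j$;*

(ii) *$f_m=1$ and $\mu_i\le f_i\le2\mu_i$ for $i<m$;*

(iii) *$x\in K$ and $F^a_f(x,\cdot)\ge-C_0\varepsilon$ on $K$.*

*Then there is a continuous mapping $g:K\to\Pi$ such that every $y\in K$ with $F^a_{g(y)}(y,\cdot)\ge-C_0\varepsilon$ on $K$ satisfies $|y-x|\le C\delta$.*

*Proof. Step 1. A deep pair near $x$.* Put $b=a_f+\kappa x$. By Lemma 3.1, there is an $f$-deep pair $(x',b)$. Applying (3.3) and (2.1) at $z=(x+x')/2$ gives
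$$\langle T_f(z)-a_f,z-x\rangle+\kappa|z-x|^2\le2\varepsilon .$$
By (2.2) and (iii), the first term is at least $-C_0\varepsilon$. Hence $|x'-x|\lesssim\delta$. By (i) and (3.4), we can write $x'=x_j+\xi_0$ with $\xi_0\in A_j/8$. Write $A=A_j$ and $\|\cdot\|=\|\cdot\|_{x_j}$. Lemma 3.1(i), (3.1), (3.2) and (3.5) give
$$b\in p_f+S_f\xi_0+C\varepsilon A^\circ,\qquad\Phi(\xi_0,f)\in C\varepsilon A^\circ. \tag{4.1}$$

*Step 2. Moving the point and the weights.* Identify $\varphi\in M$ with $(\varphi,0)\in\mathbb R^m$. Put $\mathcal C=A\times M\times\varepsilon A^\circ$ and
$$\Psi(\xi,\varphi,w)=\Phi(\xi_0+\xi,f+\varphi)-\Phi(\xi_0,f)+w.$$
We claim that there are constants $\theta\in(0,1/8)$ and $C_1$ such that the following holds. If $(\xi,\varphi,w)\in\theta\mathcal C$, then $z=x'+\xi$, $g=f+\varphi\in\Pi$ and $u=\Psi(\xi,\varphi,w)$ satisfy $|z-x|\le C_1\delta$ and
$$\langle T_g(y)-a_g,y-z\rangle\ge\langle u-\kappa(y-x),y-z\rangle-C_1\varepsilon,\qquad\forall y\in\mathbb R^n. \tag{4.2}$$

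The bound on $|z-x|$ follows from (3.1). Let $t\in(0,1/2)$ be small, and put $\theta=t/8$. Then $z=(1-t)x'+tz_1$, where $z_1=x'+\xi/t\in x_j+A/4$. Put $q=\hat T_f(z_1)$. By (3.5) and (4.1), $q-b\in S_f\xi/t+C\varepsilon A^\circ$. In particular, $|\langle q-b,\xi\rangle|\lesssim\varepsilon$. Concavity and (3.3) give
$$\begin{aligned}
H_f(z,y)&\ge(1-t)H_f(x',y)+t\langle q,y-z_1\rangle\\
&\ge\langle(1-t)b+tq,y-z\rangle-(1-t)\langle q-b,\xi\rangle+(1-t)c_0\varepsilon\|y-x'\|_{x'}-2\varepsilon\\
&\ge\langle b+S_f\xi,y-z\rangle+(c_0/12-Ct)\varepsilon\|y-z\|-C\varepsilon .
\end{aligned}$$
The $i$th entry of $tf+\varphi$ lies in $[0,3t\mu_i]$. Put $q'=p_\varphi+S_\varphi(\xi_0+\xi)$. By (2.1), (3.5) and (4.1),
$$H_{tf+\varphi}(z,y)\ge\langle t(b+S_f\xi)+q',y-z\rangle-Ct\varepsilon\|y-z\|.$$
In both estimates, $C$ is independent of $t$. We have $H_g=(1-t)H_f+H_{tf+\varphi}$ and $\langle w,y-z\rangle\le\theta\varepsilon\|y-z\|$. For a sufficiently small constant $t$, it follows that
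$$H_g(z,y)\ge\langle b+S_f\xi+q'+w,y-z\rangle-C\varepsilon=\langle a_g+\kappa x+u,y-z\rangle-C\varepsilon.$$
Since $H_g(z,y)\le\langle T_g(y)+\kappa y,y-z\rangle$, this proves (4.2).

Now fix $D\ge4C_1+1$ such that
$$\tfrac D4\big(\tfrac D4-C_1\big)>C_0+C_1. \tag{4.3}$$

*Step 3. A continuous right inverse of $\Psi$.* Consider a point of $\theta\mathcal C$ at which $|\Psi|\le D\kappa\delta$. If $\Lambda$ is large, then (3.1) and (4.1) give $\Phi(\xi_0+\xi,g)\in\Lambda\varepsilon A^\circ$. The image of $\mathcal C$ under the derivative $\Psi'$ at this point has support function
$$v\mapsto\max_{\zeta\in A}\langle S_g\zeta,v\rangle+\sum_{i<m}\mu_i|\langle c_i(\xi_0+\xi),v\rangle|+\varepsilon\|v\|.$$
This exceeds $\varepsilon$ whenever $|v|=\delta/\Lambda$, since otherwise $a$ would be $\Lambda$-critical. Hence $\Psi'\mathcal C\supseteq\Lambda\kappa\delta\,\mathbb B$.

Give the domain of $\Psi$ a Euclidean norm whose unit ball lies between $\mathcal C$ and $C\mathcal C$. At the points just considered, the least-norm right inverse $(\Psi')^+$ has norm at most $1/(\Lambda\kappa\delta)$. It is smooth wherever $\Psi'$ is surjective. For $|u|\le D\kappa\delta$, solve
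$$\dot\chi(s)=\Psi'(\chi(s))^+u,\qquad\chi(0)=0.$$
Then $\Psi(\chi(s))=su$. As long as $s\le1$ and $\chi(s)\in\theta\mathcal C$, the speed is at most $D/\Lambda$. For a sufficiently large constant $\Lambda$, the solution therefore exists on $[0,1]$, stays in $(\theta/2)\mathcal C$, and depends continuously on $u$. Its endpoint gives continuous mappings $u\mapsto z_u$ and $u\mapsto g_u$ that satisfy (4.2).

*Step 4. The weights.* Define
$$u(y)=D\kappa\delta\,\frac{y-x}{\max\{|y-x|,\delta\}},\qquad g(y)=g_{u(y)}.$$
Let $y$ be as in the statement, and suppose that $|y-x|\ge2D\delta$. Write $u=u(y)$, $g=g(y)$, $z=z_u$ and $e=(y-z)/|y-z|$. Since $|z-x|\le|y-x|/8$, we have $\langle u,e\rangle\ge D\kappa\delta/2$.

The point $y'=z+(D\delta/4)e$ lies in the first half of the segment from $z$ to $y$. By (2.2), $\langle T_g(y')-a_g,y-y'\rangle\le C_0\varepsilon$, and hence
$$\langle T_g(y')-a_g,y'-z\rangle\le C_0\varepsilon.$$
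By (4.2), the left side is at least $\frac D4(\frac D4-C_1)\varepsilon-C_1\varepsilon$. This contradicts (4.3). □

**Theorem 4.2.** *Let $(F,K)$ be admissible and $R>0$. There is a constant $C$, depending only on $n,m,L,R$ and $K$, such that for $0<\varepsilon\le\delta^2\le1$ the set*
$$\{a\in\mathbb R^{mn}:|a|\le R,\ \omega_{F^a}(\varepsilon)>C\delta\}$$
*can be covered by at most $C(\log(2/\varepsilon))^{m-1}\,\delta^{-m}(\varepsilon/\delta)^{1-mn}$ balls of radius $\varepsilon/\delta$.*

*Proof.* Since $\omega_{F^a}(\varepsilon)\le\operatorname{diam}K+2$, we may assume that $\delta$ is smaller than a given constant. Let $C_0\ge3m$ be large enough for the estimate on $F^a_f$ below, and take $\Lambda$ from Lemma 4.1.

Carry out the construction of Section 3 for every choice of the criterion labelled $m$, and for every allowed $\mu$ whose entries are powers of $2$. There are $O((\log(2/\varepsilon))^{m-1})$ choices. Let $X$ consist of the tilts $|a|\le R$ that are $\Lambda$-critical in at least one of these constructions.

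By (3.1), every point of $X+(\varepsilon/\delta)\mathbb B$ is $C\Lambda$-critical, with $v$ replaced by $v/C$. Lemma 3.4 gives
$$\operatorname{vol}\big(X+(\varepsilon/\delta)\mathbb B\big)\lesssim(\log(2/\varepsilon))^{m-1}\varepsilon\delta^{-m-1}.$$
A maximal $(\varepsilon/\delta)$-separated subset of $X$ therefore yields a cover of $X$ of the stated size. It remains to prove that $\omega_{F^a}(\varepsilon)\lesssim\delta$ when $|a|\le R$ and $a\notin X$.

Let $(G,K')$ be a problem with $\varrho(F^a,G)\le\varepsilon$. Take $\bar x\in W(F^a)\cup W(G)$ and put $x=\pi_K\bar x$. By scalarization and Definition 2.1, $F^a_f(x,\cdot)\ge-\varepsilon$ on $K$ for some $f\in B^*$. Divide $f$ by its largest entry, which we label $f_m$, and raise every entry smaller than $\varepsilon$ to $\varepsilon$. Since $|F^a_i|\le(L+R)\operatorname{diam}K$, the new vector satisfies $F^a_f(x,\cdot)\ge-C_0\varepsilon$. Choose powers of two $\mu_i$ with $\mu_i\le f_i<2\mu_i$, and let $g$ be given by Lemma 4.1.

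Apply Lemma 2.4(i) on $K'$ to
$$(y,z)\mapsto\sum_ig_i(\pi_Ky)G_i(y,z).$$
We obtain $\bar y\in K'$ such that $G_{g(y)}(\bar y,\cdot)\ge0$, where $y=\pi_K\bar y$. The weights are positive, so $\bar y\in P(G)$. Moreover, $F^a_{g(y)}(y,\cdot)\ge-3m\varepsilon$ on $K$. Lemma 4.1 gives $|y-x|\lesssim\delta$, and hence $|\bar y-\bar x|\lesssim\delta$.

The preceding paragraph also applies with $F^a$ in place of $G$. Consequently,
$$W(F^a)\cup W(G)\subseteq\big(P(F^a)+C\delta\mathbb B\big)\cap\big(P(G)+C\delta\mathbb B\big).$$
The inclusions $P\subseteq E\subseteq W$ now bound all the distances in Definition 2.1. □

**Theorem 4.3.** *Let $(F,K)$ be an admissible problem with $m$ criteria in $\mathbb R^n$.*

(i) *For $0<\gamma<1/(m+1)$, the estimate $\omega_{F^a}(\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$ holds for all $a\in\mathbb R^{mn}$ outside a set of Hausdorff dimension at most*
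$$mn-1+\frac{m\gamma}{1-\gamma}.$$

(ii) *For almost every $a$, this estimate holds for all $\gamma<1/(m+1)$.*

(iii) *Outside a set of tilts of Hausdorff dimension at most $mn-1$, we have $\omega_{F^a}(\varepsilon)\to0$. In particular, $\operatorname{cl}P(F^a)=\operatorname{cl}E(F^a)=W(F^a)$.*

*Proof.* Fix $R$ and apply Theorem 4.2 with $\varepsilon_k=2^{-k}$ and $\delta_k=\varepsilon_k^\gamma$. The modulus is nondecreasing, so the estimate in (i) holds for every $|a|\le R$ that lies in only finitely many of the resulting exceptional sets. If $s>mn-1+m\gamma/(1-\gamma)$, then
$$\sum_kk^{m-1}\varepsilon_k^{-m\gamma+(1-\gamma)(s+1-mn)}<\infty.$$
Thus the set of tilts lying in infinitely many of them has zero $s$-dimensional Hausdorff measure. Letting $R$ run through the positive integers proves (i).

The bound in (i) is less than $mn$, so a sequence $\gamma\uparrow1/(m+1)$ gives (ii). Letting $\gamma\downarrow0$ gives (iii), since $W(F^a)$ is closed. □

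**Corollary 4.4.** *Let $\alpha$ and $\lambda$ range over normed spaces. Assume that*

(i) *$K(\lambda)\subseteq\mathbb R^n$ is nonempty, compact and convex, and $K(\cdot)$ is continuous at $\lambda_0$;*

(ii) *$F(x,y,\alpha)\in\mathbb R^m$ is defined for all $x,y\in\mathbb R^n$, jointly continuous, componentwise convex in $y$, and zero when $x=y$;*

(iii) *each $F_i(\cdot,\cdot,\alpha_0)$ is monotone on $K(\lambda_0)$, or concave there in the first variable.*

*Then, for all tilts outside a set of Hausdorff dimension at most $mn-1$, the three solution mappings of the tilted family are l.s.c. and H-u.s.c. at $(\alpha_0,\lambda_0)$.*

*Suppose in addition that $F$ is locally Lipschitz and $d_H(K(\lambda),K(\lambda_0))=O(\|\lambda-\lambda_0\|)$. Then, for almost every tilt and every $\gamma<1/(m+1)$, each of the three solution mappings $\mathcal S$ satisfies*
$$d_H\big(\mathcal S(\alpha,\lambda),\mathcal S(\alpha_0,\lambda_0)\big)=O\big((\|\alpha-\alpha_0\|+\|\lambda-\lambda_0\|)^\gamma\big).$$

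*Proof.* The convex functions $F_i(x,\cdot,\alpha_0)$, for $x\in K(\lambda_0)$, are uniformly bounded on $K(\lambda_0)+\mathbb B$. They are therefore uniformly Lipschitz on $K(\lambda_0)$, and the reference problem is admissible by Remark 2.3. For each tilt, the quantity $\varrho$ between the problems at $(\alpha,\lambda)$ and $(\alpha_0,\lambda_0)$ tends to zero. Under the additional assumptions, it is $O(\|\alpha-\alpha_0\|+\|\lambda-\lambda_0\|)$. Now apply Theorem 4.3. □

*Remark 4.5.* In the present setting, Theorem 4.3(iii) and Corollary 4.4 give the conclusions of Lemma 3.3 and Theorems 3.6 and 4.4 of [14] without strict concavity, outside a set of tilts of codimension at least one. That set depends only on the reference problem, and not on the family of perturbations.

## 5. Sharpness

In this section we show that Theorem 4.3 is sharp already for convex vector optimization. We use two known results, in which $\mathcal H^s$ denotes Hausdorff measure.

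**Lemma 5.1** ([3] and [9, 2.10.25]). *Let $0<s<1$.*

(i) *Let $I$ be a nondegenerate compact interval, $\beta_k\in I$ and $r_k\to0$. If almost every $\beta\in I$ satisfies $|\beta-\beta_k|\le r_k^s$ for infinitely many $k$, then the set of $\beta\in I$ satisfying $|\beta-\beta_k|\le r_k$ for infinitely many $k$ has infinite $\mathcal H^s$-measure.*

(ii) *If $X\subseteq\mathbb R^k\times\mathbb R$ and $\mathcal H^{k+s}(X)=0$, then almost every vertical section of $X$ has zero $\mathcal H^s$-measure.*

**Theorem 5.2.** *Let $n=m\ge2$. There are an admissible problem $(F,K)$ and a nonempty open set $\mathcal O$ of tilts such that*

(i) *for every $\gamma>1/(m+1)$, the estimate $\omega_{F^a}(\varepsilon)=O(\varepsilon^\gamma)$ fails for almost every $a\in\mathcal O$;*

(ii) *for $0<\gamma<1/(m+1)$, the tilts at which it fails have Hausdorff dimension exactly $mn-1+m\gamma/(1-\gamma)$.*

*Proof.* The function
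$$\sigma(p)=\sum_{j\ge1}j^{-2}2^{-j}\lfloor2^jp\rfloor,\qquad p\in[0,1],$$
is strictly increasing. At each point of $2^{-j}\mathbb Z\cap(0,1)$, it jumps by at least $l_j=j^{-2}2^{-j}$. Its oscillation on the open interval between consecutive points of $2^{-j}\mathbb Z$ is at most $2^{-j}$. Let $\tau:[0,\sigma(1)]\to[0,1]$ be its continuous nondecreasing generalized inverse. Put
$$K=[0,\sigma(1)]^m,\qquad\phi(x)=\sum_{k=1}^m\int_0^{x_k}\tau,\qquad F_i(x,y)=\phi(y)-\phi(x).$$
This problem is admissible.

Write $p=(p',p_m)\in\mathbb R^{m-1}\times\mathbb R$. Let $\mathcal O$ consist of the tilts with all $a_i\in(0,1)^m$ and $a_1',\dots,a_m'$ affinely independent. For $a\in\mathcal O$, scalarization gives
$$W(F^a)=(\nabla\phi)^{-1}(\operatorname{conv}\{a_1,\dots,a_m\}).$$
This convex hull is the graph of an affine function $p'\mapsto\langle\alpha,p'\rangle+\beta$ over $\Sigma=\operatorname{conv}\{a_1',\dots,a_m'\}$. The variables $(a_1',\dots,a_m',\alpha,\beta)$ are smooth coordinates on $\mathcal O$.

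For $t>1$, let $X_t$ be the set of $a\in\mathcal O$ such that, for infinitely many $j$, there is $q\in2^{-j}\mathbb Z^m$ with
$$q'\in\Sigma,\qquad0<|\langle\alpha,q'\rangle+\beta-q_m|\le2^{-jt}. \tag{5.1}$$

*Step 1. The order $\gamma$ fails on $X_t$ if $\gamma>1/(t+1)$.* Take a large $j$ and $q$ as in (5.1), and put $p=(q',\langle\alpha,q'\rangle+\beta)$. The box $(\nabla\phi)^{-1}(q)$ has sides of length at least $l_j$ and is disjoint from $W(F^a)$. Choose $x_0$ in this box, at distance at least $l_j/2$ from its boundary, with last coordinate exactly $l_j/2$ from the end facing $\tau^{-1}(p_m)$.

Changing only the last coordinate, we find $y_0$ with $\nabla\phi(y_0)=p$ and $|y_0-x_0|\le2^{1-j}$. Since $y_0$ minimizes $\phi-\langle p,\cdot\rangle$, every $y\in K$ satisfies
$$\phi(y)-\phi(x_0)-\langle p,y-x_0\rangle\ge\langle q-p,y_0-x_0\rangle\ge-2^{1-j(t+1)}.$$
Put $\psi=\max\{\phi,\ \phi(x_0)+\langle p,\cdot-x_0\rangle\}$ and
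$$G_i(x,y)=\psi(y)-\psi(x)-\langle a_i,y-x\rangle.$$
Then $\varrho(F^a,G)\le\sqrt m\,2^{1-j(t+1)}$. The point $x_0$ minimizes $\psi-\langle p,\cdot\rangle$, so $x_0\in W(G)$. Its distance from $W(F^a)$ is at least $j^{-2}2^{-j-1}$. This proves the assertion.

*Step 2. The size of $X_t$.* Fix $\Sigma$, and let $(\alpha,\beta)$ be uniformly distributed in a unit cube. Consider the variables $\langle\alpha,k\rangle+2^j\beta$ modulo $1$, for $k\in\mathbb Z^{m-1}\cap2^j\Sigma$. They are uniform and pairwise independent, and for large $j$ there are at least $c_\Sigma2^{j(m-1)}$ of them. By Chebyshev's inequality, the probability that none lies within $j^22^{-j(m-1)}$ of an integer is $O(j^{-2})$.

By the Borel–Cantelli lemma, for almost every $(\alpha,\beta)$ and all large $j$, there is $q\in2^{-j}\mathbb Z^m$ with $q'\in\Sigma$ and
$$|\langle\alpha,q'\rangle+\beta-q_m|\le j^22^{-jm}. \tag{5.2}$$
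For fixed $\alpha$, the left side can vanish for only countably many $\beta$. Hence $X_t$ has full measure in $\mathcal O$ when $1<t<m$. Together with Step 1, this proves (i).

Now let $t>m$ and $0<s<m/t$. Apply Lemma 5.1(i) to the centres $q_m-\langle\alpha,q'\rangle$ and the radii $2^{-jt}$. By (5.2), almost every nonempty section of $\mathcal O$ in the direction $\beta$ meets $X_t$ in a set of infinite $\mathcal H^s$-measure. Lemma 5.1(ii) then shows that $X_t$ has dimension at least $m^2-1+m/t$. Letting $t\downarrow(1-\gamma)/\gamma$ and using Step 1 gives the lower bound in (ii). The upper bound is Theorem 4.3(i). □

*Remark 5.3.* Diagonal concavity cannot be omitted from Theorem 4.3. Let $m=1$, $K=[0,1]^2$ and $F(x,y)=\langle c(x_1),y-x\rangle$, where $c:[0,1]\to[0,1]^2$ is a continuous surjection. For every $a\in c((0,1))$, the problem $F^a$ has an interior solution. Replacing $c$ by an arbitrarily close polygonal path that misses $a$ removes all interior solutions. Thus lower semicontinuity fails on a set of tilts of positive measure.

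*Remark 5.4.* Our results do not decide the endpoint $\gamma=1/(m+1)$, and we do not claim that the threshold is sharp when $n<m$.
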